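# Subsampling for Almost Periodic Means without Second Moments, Mixing Rates or Limit Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lenart and Pipień proved that subsampling gives consistent confidence intervals for the modulus of a Fourier coefficient of an almost periodic mean. Their theorem rests on a central limit theorem. We construct a subsampling procedure which is asymptotically exact under their assumptions, and also for trigonometrically modulated, periodically stationary, strongly mixing noise with only a first moment. For such noise we need no mixing rate, tail condition, non-degeneracy or limit law. Coverage is uniform in the amplitude, and in the classical case the cost in length can be made arbitrarily small. We determine exactly at which frequencies inference is possible in this generality, and we prove that intervals with a deterministic root-$n$ bound on their length cannot achieve it.

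**Keywords:** business cycle, almost periodically correlated time series, subsampling, strong mixing, heavy tails.

## 1 Introduction

Since Burns and Mitchell (1946), students of business cycles have had to separate recurrent movements from very irregular disturbances. Blanchard and Watson (1986) asked whether fluctuations come from many small shocks or from a few large ones, and Fagiolo et al. (2008) documented fat tails in output growth. A statement about the amplitude of a cycle should therefore depend as little as possible on the law of the disturbances.

Lenart and Pipień (2013) describe cycles by the Fourier coefficients $m(\psi)$ of the mean of an almost periodically correlated (APC) time series. Their main result, Theorem 8.2, shows that subsampling intervals for $|m(\psi)|$ are asymptotically consistent. It relies on the asymptotic normality proved by Lenart (2013), and so on moments of order above two and on a mixing rate.

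Related resampling schemes for almost periodic series were studied by Dudek (2015), Lenart (2018) and Tewes et al. (2019), again in the Gaussian domain. Wu and Zhou (2020) treat unknown frequencies by Gaussian approximation. Heavy tails are covered by the self-normalised subsampling of Romano and Wolf (1999), Jach et al. (2012) and Bai et al. (2016), which requires convergence in law of the statistic. The fixed-block methods of Ibragimov and Müller (2010) and Canay et al. (2017) also start from a limit law.

The aim of this paper is to show that for a Fourier coefficient no limit law is needed. A shift in time leaves the law of the noise unchanged but rotates its Fourier sum. Block Fourier sums are therefore nearly symmetric, however skewed the noise is and whether or not they converge. We turn this into asymptotically exact inference.

Isotropy of the limits of Fourier sums is known in special cases; see Klüppelberg and Mikosch (1993) and Peligrad and Wu (2010). Inference from the subsample means of symmetric variables is due to Hartigan (1969), and the use of sign changes under asymptotic symmetry to Canay et al. (2017). Our contribution is a form of asymptotic symmetry that needs no normalisation (Lemma 7.2), the resulting intervals (Theorem 7.1), and two results on their sharpness (Theorems 7.2 and 7.3). Formal statements and proofs are in the Appendix.

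## 2 Basic notation and definitions

We observe $X_1,\dots,X_n$, where $X_t=\mu(t)+\varepsilon_t$ and $E\varepsilon_t=0$. The function $\mu:\mathbb Z\to\mathbb R$ is almost periodic, that is, a uniform limit of trigonometric polynomials. Put
$$m(\psi)=\lim_{n\to\infty}\frac1n\sum_{t=1}^n\mu(t)e^{-i\psi t},\qquad \Psi=\{\psi\in[0,2\pi):m(\psi)\ne0\}.$$
A frequency $\psi\in(0,2\pi)$ is fixed throughout, and we write $m=m(\psi)$. We identify $\mathbb C$ with $\mathbb R^2$, with scalar product $\langle v,w\rangle=\operatorname{Re}(v\bar w)$.

For a sequence $\xi$, let $\alpha_\xi(g)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $s\in\mathbb Z$, $A\in\sigma(\xi_t:t\le s)$ and $B\in\sigma(\xi_t:t\ge s+g)$. The sequence is strongly mixing if $\alpha_\xi(g)\to0$.

**Definition 2.1.** Let $\mathcal M$ be a subgroup of $\mathbb R/2\pi\mathbb Z$. A real series $\varepsilon$ belongs to the class $\mathcal N(\mathcal M)$ if
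$$\varepsilon_t=\sum_{j=1}^D e^{i\lambda_jt}\xi_{j,t},\qquad\lambda_1,\dots,\lambda_D\in\mathcal M .$$
Here $\xi_t=(\xi_{1,t},\dots,\xi_{D,t})$ is an integrable, centred, strongly mixing sequence in $\mathbb C^D$. Its law is invariant under the shift by some integer $T\ge1$ with $2\pi/T\in\mathcal M$.

Every centred, strictly stationary, strongly mixing series belongs to $\mathcal N(\{0\})$. Larger groups allow a seasonally changing law and modulation by trigonometric polynomials with incommensurable frequencies. If $\xi$ has finite variance, then $X$ is APC, meaning that its mean and autocovariances are almost periodic in $t$.

## 3 Estimation problem

Lenart and Pipień estimate $m$ by
$$\hat r_n^{c,d}(\psi)=\frac1d\sum_{t=c+1}^{c+d}(X_t-\overline X_n)e^{-i\psi t},\qquad \hat r_n=\hat r_n^{0,n},$$
where $\overline X_n$ is the sample mean. Their condition on the mean function gives
$$\sum_{\lambda\in\Psi\setminus\{\psi\}}\frac{|m(\lambda)|}{|\sin((\lambda-\psi)/2)|}<\infty. \tag{1}$$
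Under their moment and mixing conditions, $\sqrt d\,(\hat r_n^{c,d}(\psi)-m)$ has a normal limit that does not depend on the position of the block (Lenart, 2013, Theorem 2.1). Hence $\sqrt n(|\hat r_n(\psi)|-|m|)$ has a limit law $J^{\{\psi\}}$, which must be continuous for the subsampling theorem of Politis et al. (1999) to give uniform convergence.

Let $\tilde c_{n,d}(\cdot)$ be the quantile function of the numbers
$$\sqrt d\,\big(|\hat r_n^{c,d}(\psi)|-|\hat r_n(\psi)|\big),\qquad c=0,\dots,n-d. \tag{2}$$
Their Theorem 8.2 states that, if $d\to\infty$ and $d/n\to0$, the empirical law of (2) converges to $J^{\{\psi\}}$ and
$$P\big(\sqrt n(|\hat r_n(\psi)|-|m|)\le\tilde c_{n,d}(1-\alpha)\big)\to1-\alpha. \tag{3}$$
In $\mathcal N(\mathcal M)$ the rate $\sqrt n$ may be wrong, and a limit law may not exist. We look for intervals whose coverage nevertheless tends to $1-\alpha$.

## 4 Subsampling procedure and consistency

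Fix $K\ge2$, and put $b=\lfloor n/K\rfloor$ and $N=2^{K-1}$. Let $\alpha=\ell/N$ with $\ell\in\{1,\dots,N-1\}$. Intermediate levels are obtained by randomising between neighbouring values of $\ell$.

Choose $\tau_n\to\infty$ with $\tau_n=o(\sqrt n)$. Let $G_1,\dots,G_K$ be independent standard normal vectors in $\mathbb C$, independent of the data. Define
$$Z_k=\hat r_n^{(k-1)b,\,b}(\psi)+\frac{\tau_n}{b}G_k,\qquad k=1,\dots,K.$$
The added term is $o_P(n^{-1/2})$. It absorbs the effects of the ends of the blocks, and so removes the need for a non-degeneracy condition in $\mathcal N(\mathcal M)$.

A *split* is an unordered pair $\{A,A^c\}$ of non-empty complementary subsets of $\{1,\dots,K\}$. There are $N-1$ splits. For a vector $y$, let $y_A$ be the average of $y_k$ over $k\in A$. Thus $Z_A$ is the estimator based on a subsample made of whole blocks.

For $z\in\mathbb C$ put $u=z/|z|$, with $u=1$ if $z=0$, and
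$$q_z(v,w)=|z|\langle u,v\rangle\langle u,w\rangle+\rho(z)\langle v,w\rangle,\qquad \rho(z)=\max_k|Z_k-z|.$$
A split *covers* $z$ if $q_z(Z_A-z,Z_{A^c}-z)\le0$. Our confidence region for $m$ and interval for $|m|$ are
$$\mathcal R_n=\{z:\text{at least }\ell\text{ splits cover }z\},\qquad I_n=\Big[\min_{z\in\mathcal R_n}|z|,\ \max_{z\in\mathcal R_n}|z|\Big].$$
The region is closed and contains the average of the $Z_k$. It is bounded by Theorem 7.1(ii). Far from the origin the first term of $q_z$ dominates, and this prevents the usual loss in projecting a region onto one coordinate.

We also use a simpler interval. For $y\in\mathbb R^K$, let $H(y)$ be the set of points lying between $y_A$ and $y_{A^c}$, ends included, for at least $\ell$ splits. This is Hartigan's interval. All these segments contain the average of $y$. So $H(y)$ runs from the $\ell$-th smallest left end to the $\ell$-th largest right end, and its ends are continuous in $y$. Let $I_n^*$ be $H(|Z_1|,\dots,|Z_K|)$, with its left end moved to $0$ when $0\in\mathcal R_n$.

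Theorem 7.1 shows that
$$P(m\in\mathcal R_n)\to1-\alpha,\qquad \liminf_n P(|m|\in I_n)\ge1-\alpha,\qquad P(|m|\in I_n^*)\to1-\alpha .$$
All three relations hold in the setting of Section 3, and the first two are uniform in the mean function. For noise in $\mathcal N(\mathcal M)$, the first two hold if no odd multiple of $\psi$ lies in $\mathcal M$, and the third holds if no non-zero multiple does. For a given noise, $\mathcal M$ can be taken finitely generated, so only countably many frequencies are excluded. The procedure uses no knowledge of $\mathcal M$, the tails or the rate of convergence.

## 5 Statistical model of cyclical fluctuations

### 5.1 Model structure and assumptions

Finite linear filters preserve $\mathcal N(\mathcal M)$. The results therefore apply after the moving average and differencing that Lenart and Pipień use to remove seasonality and trend.

For monthly data with a seasonally changing law of the noise, take $\mathcal M=\{2\pi k/12\}$. A cycle of $y$ years has frequency $2\pi/(12y)$. An odd multiple of this frequency lies in $\mathcal M$ only if $1/y$ is a fraction with odd denominator. In that case signs can be replaced by other roots of unity, unless $\psi$ is itself seasonal.

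In general, Theorem 7.2 shows that valid shrinking intervals for $\mathcal N(\mathcal M)$ exist **if and only if $\psi\notin\mathcal M$**. For monthly data this includes the whole business cycle band $(0,0.35)$.

### 5.2 Cycle identification and estimation

The frequency $\psi$ is declared significant when $0\notin\mathcal R_n$. Under the conditions of Theorem 7.1 this test has asymptotic size $\alpha$ and is consistent. Two examples show that ordinary subsampling lacks the properties of the new procedure. In both, $\psi/2\pi$ is irrational, and $d$ is any block length with $d\to\infty$ and $d/n\to0$.

**Example 5.1.** Let $\mu=0$, and let the $\varepsilon_t$ be i.i.d. symmetric $p$-stable with $1<p<2$. The real part of $\sum_{t\le n}\varepsilon_te^{-i\psi t}$ is stable with scale of order $n^{1/p}$. Hence $\sqrt n|\hat r_n(\psi)|$ is of exact order $n^{1/p-1/2}$ in probability. On the other hand, $E\sqrt d\,|\hat r_n^{c,d}(\psi)|=O(d^{1/p-1/2})$ uniformly in $c$. By Markov's inequality, $\tilde c_{n,d}(1-\alpha)\le O_P(d^{1/p-1/2})$.

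So the probability in (3) tends to $0$, and a cycle that does not exist is detected with probability tending to one. The interval $I_n$ has limiting coverage $1-\alpha$ and length $O_P(n^{1/p-1})$.

**Example 5.2.** Let $\varepsilon$ be Gaussian white noise and $\mu(t)=2a_n\cos\psi t$, with $a_n=(nd)^{-1/4}$. The mean changes each number in (2) by $O(\sqrt d\,a_n)=o(1)$. Thus $\tilde c_{n,d}(\alpha/2)$ tends to a positive Rayleigh quantile, as it does for $\mu=0$. But $\sqrt n\,a_n\to\infty$, so $\sqrt n(|\hat r_n(\psi)|-|m|)$ has a centred normal limit.

The equal-tailed subsampling interval therefore has limiting coverage below $1/2$. This is a failure of the kind studied by Andrews and Guggenberger (2010). The asymptotic coverage of $I_n$ is at least $1-\alpha$.

The price of these gains is that, in the classical case, the normalised length of our intervals remains random in the limit. The excess over the classical length vanishes as $K$ grows, by Theorem 7.1(iv). Theorem 7.3 shows that a deterministic bound on the normalised length is impossible, even for Gaussian noise.

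## 6 Concluding remarks

At non-resonant frequencies, invariance in time can replace the central limit theorem in inference on the amplitude of a cycle. This contrasts with inference on the ordinary mean, where Bahadur and Savage (1956) showed that integrability is not enough.

The results are asymptotic and concern one fixed frequency. For APC noise outside $\mathcal N(\mathcal M)$ we still assume a normal limit, and the gain there is uniformity in the amplitude. For noise in $\mathcal N(\mathcal M)$ our proof uses the small random perturbation of the $Z_k$.

## 7 Appendix

**Assumption 7.1.** The mean belongs to a family $\mathcal F$ of almost periodic functions such that
$$\Delta_n:=\sup_{\mu\in\mathcal F}\Big(\sup_t|\mu(t)|+\sup_{c\in\mathbb Z,\ d\le n}\Big|\sum_{t=c+1}^{c+d}\big(\mu(t)e^{-i\psi t}-m\big)\Big|\Big)=o(\tau_n).$$

For a single function, (1) gives $\Delta_n=O(1)$. Indeed, the Fourier series then converges absolutely, and we can sum the geometric series term by term.

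**Assumption 7.2.** The noise is strongly mixing and $\sup_tE|\varepsilon_t|<\infty$. For every integer sequence $(c_d)$,
$$d^{-1/2}\sum_{t=c_d+1}^{c_d+d}\varepsilon_te^{-i\psi t}\ \Rightarrow\ N_2(0,\Sigma),\qquad \Sigma\ne0 .$$
Moreover, $s_\psi^2:=\langle m,\Sigma m\rangle/|m|^2$ is bounded away from zero over those $\mu\in\mathcal F$ with $m\neq0$.

The last condition is automatic if $\det\Sigma>0$. For a single $\mu$, the conditions on $\Sigma$ say exactly that $J^{\{\psi\}}$ is continuous. Thus the two assumptions cover the setting of Section 3.

**Theorem 7.1.** *Let Assumption 7.1 hold, together with one of the following conditions:*

*(A) Assumption 7.2 holds;*

*(B) $\varepsilon\in\mathcal N(\mathcal M)$, and no odd multiple of $\psi$ lies in $\mathcal M$.*

*Put $\sigma_n=\max_k|Z_k-m|$. Then:*

*(i) $\sup_{\mu\in\mathcal F}|P(m\in\mathcal R_n)-(1-\alpha)|\to0$. Consequently $\liminf_n\inf_{\mu\in\mathcal F}P(|m|\in I_n)\ge1-\alpha$, and $P(|m|\in I_n)\to1-\alpha$ if $m=0$.*

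*(ii) $I_n\subset[\,|m|-4\sigma_n,\ |m|+4\sigma_n]$, and $\sigma_n\to0$ in probability, uniformly on $\mathcal F$.*

*(iii) In case (B), assume also that no non-zero multiple of $\psi$ lies in $\mathcal M$. Then $P(|m|\in I_n^*)\to1-\alpha$ for every $\mu\in\mathcal F$.*

*(iv) In case (A), let $\mu\in\mathcal F$ have $m\ne0$. Then $P(|m|\in I_n)\to1-\alpha$. For fixed dyadic $\alpha$ and every $\eta>0$,*
$$\lim_{K\to\infty}\limsup_{n\to\infty}P\big(\sqrt n\,\mathrm{length}(I_n)>2s_\psi\Phi^{-1}(1-\alpha/2)+\eta\big)=0 .$$

Here $\Phi$ is the standard normal distribution function. The constant $2s_\psi\Phi^{-1}(1-\alpha/2)$ is the limiting normalised length of the equal-tailed interval obtained from (3).

**Proof of Theorem 7.1.** To obtain uniformity, we let $\mu\in\mathcal F$ depend on $n$ arbitrarily in parts (i) and (ii). Put
$$B_k=\{(k-1)b+1,\dots,kb\},\qquad S_k=\sum_{t\in B_k}\varepsilon_te^{-i\psi t},\qquad W_k=Z_k-m .$$
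Then
$$bW_k=S_k+\tau_nG_k+e_k,\qquad |e_k|\le\Delta_n+\frac{\Delta_n+|\bar\varepsilon_n|}{|\sin(\psi/2)|}=o_P(\tau_n), \tag{4}$$
where $\bar\varepsilon_n$ is the sample mean of the noise.

In a Euclidean space, let $\mathcal S_c$ be the family of sets whose membership is determined by the signs ($-$, $0$ or $+$) of $c$ real polynomials of degree at most $c$. These families are preserved by sections and by preimages under affine maps. For sequences of random vectors of fixed dimension, write $U\approx U'$ if
$$\sup_{E\in\mathcal S_c}|P(U\in E)-P(U'\in E)|\to0\quad\text{for every }c .$$
This relation is unaffected by a common rescaling, which is why no normalisation will be needed.

We use three lemmas. The first is an application of the random sampling method of Clarkson (1987) and Haussler and Welzl (1987). It is close to the semialgebraic regularity lemma of Fox et al. (2012).

**Lemma 7.1.** *(a) Given $c$, $\eta>0$ and the dimensions, there is $M$ with the following property. Suppose that $|P(U\in A,V\in B)-P(U\in A)P(V\in B)|\le a$ for all Borel sets $A,B$. Let $U^*,V^*$ be independent with the laws of $U,V$. Then*
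$$|P((U,V)\in E)-P((U^*,V^*)\in E)|\le\eta+Ma\qquad(E\in\mathcal S_c).$$

*(b) Let $\omega$ lie in the unit torus of $\mathbb C^D$. Let $\mathbb G$ be the closed subgroup it generates, $\nu$ the Haar probability on $\mathbb G$, and $\nu_L=L^{-1}\sum_{h=1}^L\delta_{\omega^h}$. Then $\sup_{E\in\mathcal S_c}|\nu_L(E)-\nu(E)|\to0$ as $L\to\infty$.*

*Proof.* We first prove the following claim. For every Borel probability $Q$ there are at most $M$ pairs of semialgebraic sets $A_j^-\subset A_j^+$ with $Q(A_j^+\setminus A_j^-)\le\eta$, such that each $E\in\mathcal S_c$ satisfies $A_j^-\subset E\subset A_j^+$ for some $j$. The number $M$ does not depend on $Q$, and $j$ is a Borel function of the coefficients defining $E$.

Let $\phi(x)\in\mathbb R^p$ list the monomials of degree at most $c$. Up to a positive factor, each polynomial is $y\cdot\phi(x)$ with $y\in[-1,1]^p$. For a tuple $v=(v_0,\dots,v_p)$ of points of $\mathbb R^p$, put
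$$C(v)=\{x:\min_i v_i\cdot\phi(x)<0<\max_i v_i\cdot\phi(x)\}.$$
The Vapnik–Chervonenkis dimension of these sets is bounded in terms of $p$. By the $\epsilon$-net theorem there are points $x_1,\dots,x_L$, with $L$ depending only on $p$ and $\eta/c$, such that each $C(v)$ with $Q(C(v))>\eta/c$ contains one of them.

The hyperplanes $y\cdot\phi(x_l)=0$ cut the cube into closed polytopes with at most $(L+2p)^p$ vertices in all. By Carathéodory's theorem, each $y$ is a convex combination, with strictly positive weights, of a tuple $v$ of vertices of one polytope, repetitions allowed. Take the first such tuple in a fixed order. The set $C(v)$ contains no $x_l$, so $Q(C(v))\le\eta/c$. Outside $C(v)$, the sign of $y\cdot\phi(x)$ equals that of $(v_0+\dots+v_p)\cdot\phi(x)$.

Make this replacement in each of the $c$ polynomials defining $E$. We obtain a set $E'$ that agrees with $E$ outside a union $C$ of $c$ sets $C(v)$. The pairs $(E'\setminus C,\ E'\cup C)$ are bounded in number and prove the claim.

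For (a), let $Q$ be the law of $U$, and let $j(y)$ be the index for the section $\{x:(x,y)\in E\}$. Then
$$P((U,V)\in E)\le\sum_jP(U\in A_j^+,\,j(V)=j)\le\sum_jQ(A_j^+)P(j(V)=j)+Ma .$$
The last sum is at most $P((U^*,V^*)\in E)+\eta$. The complement of $E$ gives the reverse inequality.

For (b), $\nu_L\to\nu$ weakly, as one checks on characters. The group $\mathbb G$ is a finite union of cosets of a torus. On each coset a polynomial is real analytic, so it vanishes either identically or on a null set. Every semialgebraic set therefore has $\nu$-null boundary relative to $\mathbb G$. Hence $\nu_L(A_j^\pm)\to\nu(A_j^\pm)$ for the finitely many pairs given by the claim with $Q=\nu$. The upper limit of the supremum is thus at most $\eta$, which is arbitrary. ∎

The next lemma is the main step. Define the group
$$\Gamma=\{\gamma\in\mathbb C:\ |\gamma|=1,\ \gamma^r=1\text{ for every }r\in\mathbb Z\text{ with }r\psi\in\mathcal M\}.$$

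**Lemma 7.2.** *Let Assumption 7.1 hold and let $\varepsilon\in\mathcal N(\mathcal M)$. Then $W\approx W^*$, where $W_1^*,\dots,W_K^*$ are independent, have densities, and each have a law invariant under multiplication by $\Gamma$. Moreover, $\sigma_n\to0$ in probability.*

*Proof.* If $(U,U')$ is independent of a standard normal vector $G$, then conditioning on $(U,U')$ gives
$$d_{TV}(U+\tau_nG,\ U'+\tau_nG)\le E\min(1,|U-U'|/\tau_n). \tag{5}$$
So errors that depend only on the data and are $o_P(\tau_n)$ can be discarded.

*Step 1: independence.* Let $g=\lfloor\sqrt{\tau_n}\rfloor$. Remove the last $g$ indices of $B_k$ to obtain $B_k'$, and let $S_k'$ be the corresponding sum. Since $E|S_k-S_k'|=O(g)$, (4) and (5) give $bW\approx S'+\tau_nG$.

Replace $S_1',\dots,S_K'$ successively by independent copies $S_k^*$. At each step, condition on $G$ and on the copies already introduced, and apply Lemma 7.1(a) to $S_k'$ and $(S_{k+1}',\dots,S_K')$. The total error on $\mathcal S_c$ is at most $K(\eta+M\alpha_\xi(g))$. Letting $n\to\infty$ and then $\eta\to0$ gives $bW\approx S^*+\tau_nG$.

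*Step 2: shifts act as rotations.* Fix $k$ and put
$$V_j=\sum_{t\in B_k'}\xi_{j,t}e^{i(\lambda_j-\psi)t},\qquad\omega_j=e^{i(\psi-\lambda_j)T},$$
so that $S_k'=\sum_jV_j$. For fixed $h\ge1$, the variable $S_k'$ has the same law as
$$\sum_j\sum_{t\in B_k'}\xi_{j,t+hT}\,e^{i(\lambda_j-\psi)t}=\sum_j\omega_j^h\sum_{t\in B_k'+hT}\xi_{j,t}e^{i(\lambda_j-\psi)t}.$$
The right side differs from $\sum_j\omega_j^hV_j$ by at most $2DhT$ terms, each bounded in $L^1$. By (5),
$$S_k'+\tau_nG_k\approx\sum_j\omega_j^hV_j+\tau_nG_k .$$

Average this relation over $h=1,\dots,L$. Given $V$ and $G_k$, the set $\{x\in\mathbb C^D:\sum_jx_jV_j+\tau_nG_k\in E\}$ is in $\mathcal S_c$ whenever $E$ is. By Lemma 7.1(b), replacing $\nu_L$ by $\nu$ causes an error that tends to zero as $L\to\infty$, uniformly in $n$ and $E$. Let $n\to\infty$ and then $L\to\infty$. We obtain
$$S_k'+\tau_nG_k\approx\sum_j\Theta_jV_j+\tau_nG_k, \tag{6}$$
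where $\Theta$ has law $\nu$ and is independent of $(V,G_k)$.

*Step 3: symmetry.* Let $\gamma\in\Gamma$. Suppose that integers $r_j$ satisfy $\prod_j\omega_j^{r_j}=1$. Then
$$\Big(\sum_jr_j\Big)\psi\in\sum_jr_j\lambda_j+\frac{2\pi}T\mathbb Z\subset\mathcal M,$$
so $\prod_j\gamma^{r_j}=1$. Thus every character that is trivial on $\mathbb G$ is trivial at $(\gamma,\dots,\gamma)$. By duality, $(\gamma,\dots,\gamma)\in\mathbb G$. The law of the right side of (6) is therefore exactly invariant under $\gamma$, and it has a density.

Let $bW_k^*$ be independent variables with these laws. Replacing the independent coordinates of $S^*+\tau_nG$ one at a time gives $W\approx W^*$.

*Step 4: consistency.* The $\varepsilon_t$ are uniformly integrable, since $\xi_t$ has finitely many marginal laws. Truncate them at a level $C$ and centre. The covariances of the truncated terms at lag $g$ are at most $4C^2\alpha_\xi(g)$ in modulus, so their contribution to $S_k/b$ tends to zero in $L^2$. The rest is small in $L^1$, uniformly in $n$, when $C$ is large. Hence $S_k/b\to0$ in probability, and (4) gives $\sigma_n\to0$. ∎

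The third lemma is the classical randomisation argument.

**Lemma 7.3.** *Let the law of $V\in\mathbb C^K$ be invariant under sign changes of the coordinates. Let $\beta$ be a symmetric real bilinear form on $\mathbb C$ that depends on $V$ only through $|V_1|,\dots,|V_K|$. Suppose that $\beta(V_A,V_{A^c})\ne0$ almost surely for each split. Then the number of splits with $\beta(V_A,V_{A^c})\le0$ is uniform on $\{0,\dots,N-1\}$.*

*Proof.* For a sign vector $s$, taken up to a global sign, put $t_s=\beta(\sum s_kV_k,\sum s_kV_k)$. For non-constant $s$ and $A=\{k:s_k=1\}$,
$$t_{\mathbf 1}-t_s=4|A||A^c|\,\beta(V_A,V_{A^c}). \tag{7}$$
Sign changes permute the $N$ numbers $t_s$ transitively and preserve their joint law. By (7) there are almost surely no ties. So the rank of $t_{\mathbf 1}$ is uniform. ∎

We now prove the four parts of the theorem.

**Part (i).** Put $u=m/|m|$, with $u=1$ if $m=0$. A split covers $m$ exactly when
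$$|m|\langle u,W_A\rangle\langle u,W_{A^c}\rangle+\max_k|W_k|\,\langle W_A,W_{A^c}\rangle\le0. \tag{8}$$
The two terms are homogeneous in $W$ of degrees 2 and 3. On a ray from the origin along which $\langle W_A,W_{A^c}\rangle\ne0$, their sum vanishes at most once. Hence equality in (8) defines a Lebesgue null set.

Consider case (B). The event $\{m\in\mathcal R_n\}$ has the form $\{W\in E\}$ with $E\in\mathcal S_c$, where $c$ depends only on $K$. To see this, separate cases according to the index attaining the maximum, and note that the sign of $a+|W_k|a'$ is determined by those of $a$, $a'$, $|W_k|^2$ and $a^2-|W_k|^2a'^2$. The hypothesis on $\psi$ says that $-1\in\Gamma$. Lemma 7.3 gives $P(W^*\in E)=1-\ell/N$, and Lemma 7.2 gives the result.

Consider case (A). Delete the last $\lfloor b^{1/4}\rfloor$ terms of each $S_k$, which changes it by $o_P(\sqrt b)$. By strong mixing, the joint characteristic function of the shortened sums factorises asymptotically. With (4), this gives $\sqrt b\,W\Rightarrow V$, where the $V_k$ are independent $N_2(0,\Sigma)$.

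Every subsequence has a further subsequence along which $u\to u_0$ and $\sqrt b|m|/(1+\sqrt b|m|)\to\kappa\in[0,1]$. Multiply (8) by $b^{3/2}/(1+\sqrt b|m|)$. Jointly over the splits, the left side converges in law to
$$\kappa\langle u_0,V_A\rangle\langle u_0,V_{A^c}\rangle+(1-\kappa)\max_k|V_k|\,\langle V_A,V_{A^c}\rangle .$$
This limit is almost surely non-zero. If $\kappa=1$, the reason is that $\langle u_0,\Sigma u_0\rangle>0$. If $\kappa<1$, then $\langle V_A,V_{A^c}\rangle\ne0$ almost surely because $\Sigma\ne0$, and the ray argument applies in the subspace supporting $V$. Lemma 7.3 now gives $P(m\in\mathcal R_n)\to1-\alpha$.

The statements about $I_n$ follow, since $m\in\mathcal R_n$ implies $|m|\in I_n$, and $0\in I_n$ if and only if $0\in\mathcal R_n$.

**Part (ii).** The convergence of $\sigma_n$ follows from Lemma 7.2 in case (B), and from the convergence of $\sqrt b\,W$ in case (A). The inclusion is deterministic.

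Write $\sigma=\sigma_n$. Let a split cover $z$, let $u$ now be the direction of $z$, and put
$$\delta=|z-m|,\quad R=\langle u,Z_A-z\rangle\langle u,Z_{A^c}-z\rangle,\quad Q=\langle Z_A-z,Z_{A^c}-z\rangle .$$
Polarisation and the triangle inequality give
$$R\ge-\sigma^2,\qquad Q\ge(\delta-\sigma)_+^2-\sigma^2,\qquad|\rho(z)-\delta|\le\sigma. \tag{9}$$
If $\delta\le4\sigma$, then $||z|-|m||\le4\sigma$.

Suppose that $\delta>4\sigma$. Then $\rho(z)Q\ge3\delta^3/8$. Since $|z|R+\rho(z)Q\le0$,
$$\tfrac38\delta^3\le-|z|R\le(|m|+\delta)\sigma^2\le|m|\sigma^2+\tfrac1{16}\delta^3 .$$
It follows that
$$R<0,\qquad\delta^3\le4|m|\sigma^2,\qquad\delta\le|m|/4. \tag{10}$$
As $R<0$, the number $|z|$ lies between $\langle u,Z_A\rangle$ and $\langle u,Z_{A^c}\rangle$, and so within $\sigma$ of $\langle u,m\rangle$. Also $\langle u,m\rangle\ge|z|-\delta>0$, and the component of $m$ orthogonal to $u$ has length at most $\delta$. Therefore
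$$0\le|m|-\langle u,m\rangle\le\delta^2/|m|\le4\sigma^2/\delta\le\sigma .$$
Hence $||z|-|m||\le2\sigma$ in this case.

**Part (iii).** If $m=0$, then all $|Z_k|$ are almost surely positive. So $0\in I_n^*$ exactly when $0\in\mathcal R_n$, and (i) applies.

Let $m\ne0$. By (ii), $0\notin\mathcal R_n$ with probability tending to one. Put $u=m/|m|$, $x_k=\langle u,W_k\rangle$ and $y_k=|Z_k|-|m|$. We must show that $P(0\in H(y))\to1-\alpha$. We have
$$0\le y_k-x_k\le|W_k|^2/(2|m|). \tag{11}$$
In case (A), $\sqrt b\,y$ converges in law to a vector of independent $N(0,s_\psi^2)$ variables. Lemma 7.3 finishes the proof in this case.

In case (B), $\Gamma$ is now the whole circle. The argument of $W_k^*$ is then uniform, and independent of $|W_k^*|$ and of the other coordinates. The cosine of a uniform angle falls in an interval of length $2\eta$ with probability at most $C\sqrt\eta$. By Lemma 7.2, for $k\in A$,
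$$\limsup_nP\Big(\Big|\sum_{j\in A}x_j\Big|\le\eta|W_k|\Big)\le C\sqrt\eta .$$
Thus $|\sum_{j\in A}x_j|/\max_{j\in A}|W_j|$ is bounded away from zero in probability. By (11),
$$\Big|\sum_{j\in A}(y_j-x_j)\Big|\le\frac{K\sigma_n}{2|m|}\max_{j\in A}|W_j| .$$
Since $\sigma_n\to0$, with probability tending to one $x_A$ and $y_A$ have the same sign for every non-empty $A$. Finally, $P(0\in H(x))\to1-\alpha$ by Lemmas 7.2 and 7.3, applied with $\beta(v,w)=\langle u,v\rangle\langle u,w\rangle$.

**Part (iv).** We return to the notation of part (ii), with $m\ne0$ fixed and $\sigma$ small. Let a split cover $z$. By (9) and (10), whether or not $\delta\le4\sigma$, we have
$$\rho(z)\le C\sigma^{2/3},\qquad R\le C\sigma^3,$$
where $C$ depends only on $|m|$. Hence $|z|$ is within $O(\sigma^{3/2})$ of the segment between $\langle u,Z_A\rangle$ and $\langle u,Z_{A^c}\rangle$. Moreover, $\langle u,Z_k\rangle=|Z_k|+O(\rho(z)^2)$.

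Put $Y=(|Z_1|,\dots,|Z_K|)$. Then $|z|$ is within $O(\sigma^{4/3})$ of the segment between $Y_A$ and $Y_{A^c}$. All these segments contain the average of $Y$. Moving $|z|$ towards that average by at most $O(\sigma^{4/3})$ therefore puts it in the segments of all splits that cover $z$. So
$$I_n\subset H(Y)+[-C'\sigma_n^{4/3},\,C'\sigma_n^{4/3}]. \tag{12}$$

In case (A), $\sqrt b\,\sigma_n^{4/3}\to0$ in probability. The ends of $\sqrt b\,(H(Y)-|m|)$ converge in law to those of $s_\psi H(\zeta)$, where $\zeta$ is standard normal in $\mathbb R^K$. These limits are almost surely non-zero. Hence
$$\limsup_nP(|m|\in I_n)\le P(0\in H(\zeta))=1-\alpha,$$
and (i) gives the reverse inequality.

It remains to bound $\sqrt K\,\mathrm{length}(H(\zeta))$. Fix $t$ with $|t|>\Phi^{-1}(1-\alpha/2)$, and put $\theta=\bar\zeta+t/\sqrt K$, where $\bar\zeta$ is the average of $\zeta$. By (7), the number of segments containing $\theta$ is
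$$N\,P_s\Big(\Big|K^{-1/2}\sum_ks_k(\zeta_k-\theta)\Big|\ge|t|\Big)-1,$$
where $P_s$ refers to independent uniform signs. By Lindeberg's theorem, this conditional probability tends in probability to $2(1-\Phi(|t|))<\alpha$ as $K\to\infty$. So $P(\theta\in H(\zeta))\to0$. Since $H(\zeta)$ is an interval containing $\bar\zeta$, (12) gives the length bound. This completes the proof of Theorem 7.1. ∎

**Theorem 7.2.** *Let $0<\alpha<1/2$. Consider all series with $\mu$ satisfying (1) and $\varepsilon\in\mathcal N(\mathcal M)$. The following statements are equivalent.*

*(a) There are intervals $I_n'$, possibly randomised, such that for each of these series $\mathrm{length}(I_n')\to0$ in probability and $\liminf_nP(|m|\in I_n')\ge1-\alpha$.*

*(b) $\psi\notin\mathcal M$.*

**Proof.** Assume (b). The subgroup $\{r\in\mathbb Z:r\psi\in\mathcal M\}$ is proper, so $\Gamma$ contains the $d$-th roots of unity for some $d\ge2$. Take $K$ with $d^{1-K}\le\alpha$. Let $\mathcal R_n'$ be the set of $z$ such that
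$$\Big|\sum_k(Z_k-z)\Big|\le\Big|\sum_k\gamma_k(Z_k-z)\Big|$$
for some non-constant vector $\gamma$ of such roots.

Up to a common factor there are $d^{K-1}$ vectors of roots. At most one of them makes $|\sum\gamma_kW_k^*|$ strictly largest, and by invariance each does so with the same probability. Lemma 7.2 gives $\limsup_nP(m\notin\mathcal R_n')\le\alpha$.

For $z\in\mathcal R_n'$ and the corresponding $\gamma$, we have $(K-|\sum\gamma_k|)|z-m|\le2K\sigma_n$. Since $|\sum\gamma_k|<K$, the region shrinks to $m$. The smallest interval containing $\{|z|:z\in\mathcal R_n'\}$ satisfies (a).

Now suppose that (a) holds and $\psi\in\mathcal M$. We iterate the construction of Bahadur and Savage (1956). For any centred i.i.d. sequence $\xi$ and any $a\ge0$, the series $X_t=(a+\xi_t)\cos\psi t$ belongs to the model. It has $m=0$ exactly when $a=0$. So for $a>0$, (a) gives $\liminf_nP(0\notin I_n')\ge1-\alpha$.

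Let $\xi^{(0)}$ be standard normal and $n_0=1$. Given $\xi^{(j-1)}$, put $a_j=2^{-j}n_{j-1}^{-1/2}$. Choose $n_j>n_{j-1}$ such that $P(0\notin I_{n_j}')\ge1-\alpha-2^{-j}$ under $(a_j,\xi^{(j-1)})$. Put $p_j=2^{-j}/n_j$ and
$$\xi_t^{(j)}=\xi_t^{(j-1)}+a_j(1-\chi_{j,t}/p_j),$$
where the $\chi_{j,t}$ are new independent Bernoulli variables with parameter $p_j$. The $\xi_t^{(j)}$ converge in $L^1$ and almost surely to a centred i.i.d. sequence $\xi$.

With probability at least $1-2^{1-j}$, we have $\chi_{i,t}=0$ for all $i\ge j$ and $t\le n_j$. On this event $\xi_t=\xi_t^{(j-1)}+a_j+\sum_{i>j}a_i$ for $1\le t\le n_j$. Because of the normal component, the last shift changes the law by at most $\sqrt{n_j}\sum_{i>j}a_i\le2^{-j}$ in total variation. Under $(0,\xi)$ we therefore have $P(0\notin I_{n_j}')\ge1-\alpha-2^{2-j}$. Since $1-\alpha>\alpha$, this contradicts (a). ∎

The last result is in the spirit of the negative results of Müller (2007) on long-run variance estimation.

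**Theorem 7.3.** *Let $\psi\in(0,\pi)$ and $X_t=2a\cos\psi t+\varepsilon_t$. Suppose that intervals $I_n'$ have the following property: for every $a>0$ and every stationary Gaussian noise with a positive $C^\infty$ spectral density, there is a constant $c>0$ with $P(\sqrt n\,\mathrm{length}(I_n')\le c)\to1$. Then there are $a>0$ and a stationary, strongly mixing Gaussian noise for which $\liminf_nP(a\in I_n')=0$.*

**Proof.** Normalise spectral densities so that standard white noise has $f=1$. Let $P_{a,f}$ be the law of the sample, and $\mathbf T_f$ its covariance matrix. Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put
$$\Lambda(\lambda)=-\log|\cos\lambda-\cos\psi|,\qquad h_{R,n}(x)=R\,\varphi\big((x-\log n)/R^2\big).$$

Start from $a_0=1$ and $f_0=1$. Suppose that we have $a_{j-1}$ and a smooth even $f_{j-1}\ge1$ that equals $1$ near $\pm\psi$. Let $c$ be the corresponding constant. For $R\ge2$ put $f'=f_{j-1}\exp(h_{R,n}\circ\Lambda)$.

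*The interval stays short.* For fixed $R$ we have $f'\ge f_{j-1}$ and $\int(f'-f_{j-1})=O(1/n)$. So the sample under $f'$ is obtained by adding an independent Gaussian vector $\zeta$ with $E|\zeta|^2=O(1)$. Given $\zeta$, the likelihood ratio has second moment at most $e^{|\zeta|^2}$, because $f_{j-1}\ge1$. Hence $P_{a_{j-1},f'}$ is contiguous to $P_{a_{j-1},f_{j-1}}$, and
$$P_{a_{j-1},f'}\big(\sqrt n\,\mathrm{length}(I_n')>c\big)\to0. \tag{13}$$

*Nearby amplitudes cannot be distinguished.* Let $v=(2\cos\psi t)_{t\le n}$. Its Fourier sum satisfies $|\hat v(\lambda)|\le\min(2n,\,4/|\cos\lambda-\cos\psi|)$. We have $f'\ge e^R$ where $e^{-R^2/2}\le n|\cos\lambda-\cos\psi|\le e^{R^2/2}$, and $f'\ge1$ elsewhere. The Cauchy–Schwarz inequality gives
$$\frac1n\,v^\top\mathbf T_{f'}^{-1}v\le\frac1{2\pi n}\int_{-\pi}^{\pi}\frac{|\hat v|^2}{f'}\le C_\psi\big(e^{-R}+e^{-R^2/2}\big).$$
Consider the amplitudes $a^{(i)}=a_{j-1}+2ci/\sqrt n$ for $i=1,\dots,j$. Choose $R=R_j\ge j$ so large that $d_{TV}(P_{a^{(i)},f'},P_{a_{j-1},f'})\le1/j$ for all $i$ and all large $n$.

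An interval of length at most $c/\sqrt n$ contains at most one $a^{(i)}$. By (13), for large $n$ some $i$ has $P_{a_{j-1},f'}(a^{(i)}\in I_n')\le2/j$. For this $i$, $P_{a^{(i)},f'}(a^{(i)}\in I_n')\le3/j$.

*Iteration.* Set $a_j=a^{(i)}$, $f_j=f'$ and $h_j=h_{R_j,n_j}$. Here $n=n_j>n_{j-1}$ is taken so large that:

- the support of $h_j$ is disjoint from the earlier supports;
- $|a_j-a_{j-1}|+\int(f_j-f_{j-1})\le2^{-j}$;
- the law of the first $n_{j-1}$ observations changes by at most $2^{-j}$ in total variation.

The limit $(a,f)$ has $f$ integrable, and $P_{a,f}(a_j\in I_{n_j}')\le3/j+2^{-j}$.

To pass from $a_j$ to $a$, make the choice of $i$ above with the event $\{a^{(i)}\in I_n'\}$ replaced by $\{\operatorname{dist}(a^{(i)},I_n')\le c/(3\sqrt n)\}$. At most one of these events occurs when the length is at most $c/\sqrt n$, so the same bounds hold. Take the later sample sizes so large that also $|a-a_j|\le c/(3\sqrt{n_j})$, where $c$ is the constant of stage $j$. Then $P_{a,f}(a\in I_{n_j}')\le3/j+2^{-j}\to0$.

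*The limit noise is strongly mixing.* The function $\Lambda$ has only logarithmic singularities, so it has bounded mean oscillation (BMO). The function $\sum_{i>j}h_i$ has Lipschitz constant at most $\|\varphi'\|_\infty/j$. Thus $\log f-\log f_j\to0$ in BMO, and each $\log f_j$ is continuous. By Sarason (1975), a BMO limit of continuous functions has the form $g_1+\tilde g_2$, where $g_1,g_2$ are continuous and the tilde denotes the conjugate function. A spectral density $\exp(g_1+\tilde g_2)$ gives a completely regular sequence (Helson and Sarason, 1967). A completely regular Gaussian sequence is strongly mixing (Kolmogorov and Rozanov, 1960). ∎

## References

Andrews, D. W. K. and Guggenberger, P. (2010). Asymptotic size and a problem with subsampling and with the m out of n bootstrap. *Econometric Theory* 26.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

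Bai, S., Taqqu, M. S. and Zhang, T. (2016). A unified approach to self-normalized block sampling. *Stochastic Process. Appl.* 126.

Blanchard, O. J. and Watson, M. W. (1986). Are business cycles all alike? In *The American Business Cycle: Continuity and Change*. University of Chicago Press.

Burns, A. F. and Mitchell, W. C. (1946). *Measuring Business Cycles*. NBER.

Canay, I. A., Romano, J. P. and Shaikh, A. M. (2017). Randomization tests under an approximate symmetry assumption. *Econometrica* 85.

Clarkson, K. L. (1987). New applications of random sampling in computational geometry. *Discrete Comput. Geom.* 2.

Dudek, A. E. (2015). Circular block bootstrap for coefficients of autocovariance function of almost periodically correlated time series. *Metrika* 78.

Fagiolo, G., Napoletano, M. and Roventini, A. (2008). Are output growth-rate distributions fat-tailed? *J. Appl. Econometrics* 23.

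Fox, J., Gromov, M., Lafforgue, V., Naor, A. and Pach, J. (2012). Overlap properties of geometric expanders. *J. Reine Angew. Math.* 671.

Hartigan, J. A. (1969). Using subsample values as typical values. *J. Amer. Statist. Assoc.* 64.

Haussler, D. and Welzl, E. (1987). ε-nets and simplex range queries. *Discrete Comput. Geom.* 2.

Helson, H. and Sarason, D. (1967). Past and future. *Math. Scand.* 21.

Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* 28.

Jach, A., McElroy, T. and Politis, D. N. (2012). Subsampling inference for the mean of heavy-tailed long-memory time series. *J. Time Series Anal.* 33.

Klüppelberg, C. and Mikosch, T. (1993). Spectral estimates and stable processes. *Stochastic Process. Appl.* 47.

Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* 5.

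Lenart, Ł. (2013). Non-parametric frequency identification and estimation in mean function for almost periodically correlated time series. *J. Multivariate Anal.* 115.

Lenart, Ł. (2018). Generalized subsampling procedure for non-stationary time series. *Electron. J. Statist.* 12.

Lenart, Ł. and Pipień, M. (2013). Almost periodically correlated time series in business fluctuations analysis. *Acta Phys. Polon. A* 123. Numbering follows arXiv:1204.4801.

Müller, U. K. (2007). A theory of robust long-run variance estimation. *J. Econometrics* 141.

Peligrad, M. and Wu, W. B. (2010). Central limit theorem for Fourier transforms of stationary processes. *Ann. Probab.* 38.

Politis, D. N., Romano, J. P. and Wolf, M. (1999). *Subsampling*. Springer.

Romano, J. P. and Wolf, M. (1999). Subsampling inference for the mean in the heavy-tailed case. *Metrika* 50.

Sarason, D. (1975). Functions of vanishing mean oscillation. *Trans. Amer. Math. Soc.* 207.

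Tewes, J., Politis, D. N. and Nordman, D. J. (2019). Convolved subsampling estimation with applications to block bootstrap. *Ann. Statist.* 47.

Wu, H.-T. and Zhou, Z. (2020). Frequency detection and change point estimation for time series of complex oscillation. arXiv:2005.01899.
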